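# Half-Count Corrections for the Mutual Information of Contingency Tables and Related Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher's exact test for a $2\times2$ table is often replaced by a Gaussian approximation to the signed log-likelihood, which is a signed square root of the mutual information. Harremoës conjectured that this approximation lies between the tail probabilities that exclude and include the observed table. We prove the stronger statement that this still holds after $1/2$ has been added to both cells of either diagonal. Every hypergeometric tail probability is thereby located within half a step instead of a whole step, and no constant correction of the four cells does better. The same method improves the inequality for negative binomial waiting times by half a step, which is again optimal. It also extends that inequality to Poisson variables whose intensity is a convex function of a Gaussian vector.

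## I. Choice of continuity correction

Suppose that independence is tested in a $2\times2$ table with fixed margins. Under the null hypothesis the upper left count $X$ is hypergeometric. The likelihood ratio statistic is $G^2=2N\cdot I$, where $N$ is the sample size and $I$ is the empirical mutual information. A one-sided test compares the signed root $G$ with the standard Gaussian distribution function $\Phi$. Harremoës [1] conjectured, and checked numerically in many cases, the *intersection property*
$$\Pr(X<x)<\Phi(G(x))<\Pr(X\le x).\tag{1}$$
It places $\Phi^{-1}(\Pr(X\le x))$ somewhere in the whole step from $G(x)$ to $G(x+1)$.

For Poisson distributions (1) is due to Harremoës and Tusnády [2]. For binomial distributions it is due to Zubkov and Serov [3], following Alfers and Dinges [4]. In [1] both cases are derived from the theorem that a negative binomial waiting time $W$ with shape parameter $\ell\ge1$ satisfies
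$$\Phi(G_W(k))\le\Pr(W\le k).\tag{2}$$
The same inequality is obtained there for Gamma and inverse Gaussian distributions. The later paper [5] compares negative binomial with Gamma distributions. For geometric distributions its results give (2) with $G_W(k+\frac12)$ on the left.

Shifting the counts inside the logarithms is a classical way of improving the approximation [6], and asymptotically correct shifts were found in [7]. Here we ask which constant shifts give inequalities for every sample size. For tables, Theorems 2 and 3 give a complete answer, which contains (1). For waiting times, Theorem 10 gains half a step in (2), for all $\ell>0$ and for a much larger class of distributions.

The proofs use Ehrhard's inequality [8], which has been applied to convex functions of Gaussian vectors in [9]–[12], and Altham's expression [13] for Fisher's $p$-value. The main new ingredients are a comparison lemma for two independent variables (Lemma 9) and an inequality for the geometric mean of two Gamma variables (Lemma 13).

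Throughout, $Z$ is a standard Gaussian and $\phi$ is its density. The symbol $\Gamma_s$ denotes a Gamma variable with shape $s$ and scale 1, and Gamma variables in the same expression are independent. For $s,x>0$ we put
$$L_s(x)=x-s-s\ln\frac xs .$$

Section II states the results for tables. Section III treats convex functions of Gaussians, and Section IV applies this to waiting times. Section V proves the inequality for tables, and Section VI illustrates it. A discussion follows, and the more technical proofs are collected in an appendix.

## II. Tables with two rows and two columns

Consider the following table, whose margins are assumed to be positive.

| | | | Total |
|---|---|---|---|
| | $a$ | $b$ | $r$ |
| | $c$ | $d$ | $N-r$ |
| Total | $n$ | $N-n$ | $N$ |

The expected counts are $\hat a=rn/N$, and similarly $\hat b,\hat c,\hat d$.

**Definition 1.** For non-negative real entries, with $0\ln0=0$, put
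$$N\cdot I=a\ln\frac a{\hat a}+b\ln\frac b{\hat b}+c\ln\frac c{\hat c}+d\ln\frac d{\hat d}.$$
The *signed log-likelihood* of the table is $G(a,b,c,d)=\operatorname{sgn}(ad-bc)\,(2N\cdot I)^{1/2}$. Margins and expected counts are always computed from the four arguments.

The function $G$ is continuous. The partial derivative of $N\cdot I$ with respect to a positive entry $x$ is $\ln(x/\hat x)$, and
$$a-\hat a=d-\hat d=\hat b-b=\hat c-c=\frac{ad-bc}N .$$
Hence on positive tables $G$ is increasing in $a$ and $d$ and decreasing in $b$ and $c$. For the same reason, adding equal positive amounts to $a$ and $d$ strictly increases $G$, even if some cells are empty. Adding them to $b$ and $c$ strictly decreases $G$.

**Theorem 2.** *Let $a,b,c,d$ be non-negative integers with positive margins, and let $X$ be hypergeometric with parameters $(N,r,n)$. Then*
$$\Pr(X<a)\le\Phi\big(G(a,b+\tfrac12,c+\tfrac12,d)\big)<\Phi\big(G(a,b,c,d)\big)<\Phi\big(G(a+\tfrac12,b,c,d+\tfrac12)\big)\le\Pr(X\le a).$$

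The proof is given in Section V. To compare with (1), let $\tilde G(y)$ be the signed log-likelihood of the table with upper left entry $y$ and with each of the four margins increased by $1/2$. Let $x$ be any value of $X$ except the largest. The theorem, applied at $x$ and at $x+1$, gives
$$\tilde G\left(x+\tfrac12\right)\le\Phi^{-1}\big(\Pr(X\le x)\big)\le\tilde G(x+1).\tag{3}$$
Thus only half a step remains undetermined.

The correction is optimal in all four cells simultaneously, even if small counts are excluded.

**Theorem 3.** *Let $s_1,\dots,s_4$ be real and let $m_0>\max_i|s_i|$. The inequality*
$$\Phi\big(G(a+s_1,b+s_2,c+s_3,d+s_4)\big)\le\Pr(X\le a)$$
*holds for all tables with integer counts at least $m_0$ if and only if $s_1,s_4\le\frac12$ and $s_2,s_3\ge0$.*

The proof is in the Appendix. Interchanging the columns gives the corresponding statement for upper bounds.

## III. The signed log-likelihood for convex functions of Gaussians

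**Definition 4.** For a random variable $Y$ with finite mean put $\Lambda_Y(\theta)=\ln E[e^{\theta Y}]$ and
$$D_Y(x)=\sup_{\theta\in\mathbb R}\big(\theta x-\Lambda_Y(\theta)\big),\qquad G_Y(x)=\operatorname{sgn}(x-E[Y])\,(2D_Y(x))^{1/2}.\tag{4}$$
Infinite values are allowed.

If the exponential family generated by $Y$ has a member with mean $x$, then $D_Y(x)$ is the information divergence of that member from the law of $Y$. So $G_Y$ is the signed log-likelihood of [1].

Let $D_Y^+$ and $D_Y^-$ be the suprema in (4) over $\theta\ge0$ and over $\theta\le0$. By Jensen's inequality $D_Y^+(x)=0$ for $x\le E[Y]$ and $D_Y^-(x)=0$ for $x\ge E[Y]$. Therefore $G_Y=(2D_Y^+)^{1/2}-(2D_Y^-)^{1/2}$. We use three consequences of this formula.

- The function $G_Y$ is non-decreasing.
- If $Y\ge V$, then $G_Y\le G_V$.
- If the supremum in (4) is attained at $\theta$, then $G_Y(x)=\operatorname{sgn}(\theta)(2D_Y(x))^{1/2}$.

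A Gaussian $V$ with mean $\mu$ and variance $\sigma^2$ has $G_V(x)=(x-\mu)/\sigma$.

**Definition 5.** A random variable is *Gauss-convex* if it has the distribution of $h(Z)$ for some convex non-decreasing $h:\mathbb R\to\mathbb R$.

**Lemma 6.** *The following random variables are Gauss-convex:*

*(a) a real-valued convex function of a Gaussian vector;*

*(b) a convex, coordinatewise non-decreasing function of finitely many independent Gauss-convex variables;*

*(c) a limit in distribution of Gauss-convex variables;*

*(d) a variable $Y\ge0$ such that $\Pr(Y>x)$ is positive and log-convex on $[0,\infty)$;*

*(e) an infinitely divisible variable $Y\ge0$ whose Lévy measure has a positive log-convex tail function.*

Parts (a) and (b) are known consequences of Ehrhard's inequality [10]–[12]. All five parts are proved in the Appendix.

**Theorem 7.** *If $Y$ is Gauss-convex with finite mean, then $\Phi(G_Y(x))\le\Pr(Y\le x)$ for all real $x$.*

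At $x=E[Y]$ this is Kwapień's inequality between median and mean [9]. For $x\ge E[Y]$ it is a reformulation of the deviation inequality of Gozlan, Madiman, Roberto and Samson [12]. We need both tails, and a supporting line handles them together.

*Proof.* Let $Y=h(Z)$. The case of constant $h$ is trivial. Otherwise let $x>\inf h$. There is a unique $z$ with $h(z)=x$, and $\Pr(Y\le x)=\Phi(z)$. A supporting line of $h$ at $z$ has slope $\sigma>0$, so $Y\ge V=x+\sigma(Z-z)$. Hence $G_Y(x)\le G_V(x)=z$.

The case $x=\inf h$ follows by taking a limit from the right, because $G_Y$ is non-decreasing. For $x<\inf h$ we have $G_Y(x)=-\infty$. ∎

**Corollary 8.** *The Gamma, inverse Gaussian and Ressel distributions are Gauss-convex.*

*Proof.* Up to constant and exponential factors, their Lévy densities are $x^{-1}$, $x^{-3/2}$ and $x^{x-1}/\Gamma(x+1)$. All three are log-convex, the last one because $(\ln\Gamma)''(x+1)<1/x$. A log-convex density $w$ has the log-convex tail $\int_0^\infty w(x+u)\,du$, so Lemma 6(e) applies. ∎

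A difference of Gauss-convex variables need not be Gauss-convex, and the next lemma is designed for differences. We call a smooth function $J:(0,\infty)\to[0,\infty)$ *admissible* if it satisfies $J''>0$ and $J'''\le0$, vanishes at some point $\rho_0$, and tends to infinity at both ends of its domain. Its *signed root*
$$g(x)=\operatorname{sgn}(x-\rho_0)(2J(x))^{1/2}$$
is a smooth bijection onto $\mathbb R$ with $g'>0$. We say that a positive random variable $R$ *dominates* $J$ if
$$\Pr(R\le x)\le\Phi(g(x))\quad\text{for all }x>0 .$$

As in [2] and [5], domination can be checked on densities. Let $R$ have density $f$ and put
$$\psi=\frac f{\phi(g)\,g'}.\tag{5}$$
If $\psi\le1$ to the left of some point and $\psi\ge1$ to the right of it, then $R$ dominates $J$. Indeed, $\Pr(R\le x)-\Phi(g(x))$ then first decreases and later increases, and it tends to 0 at both ends.

**Lemma 9.** *Let $Y$ be Gauss-convex with finite mean. Let $R$ be independent of $Y$ and dominate the admissible function $J$. Suppose that for some $\rho>0$ the supremum defining $D_Y(\rho)$ is attained at $\theta=-J'(\rho)$. Then*
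$$\Pr(Y\le R)\ge\Phi\Big(\operatorname{sgn}(\theta)\big(2D_Y(\rho)+2J(\rho)\big)^{1/2}\Big).$$

*Proof.* We first show that $g$ is concave. Away from $\rho_0$ we have $g'^2=J'^2/(2J)$, so
$$(g'^2)'=\frac{J'\cdot(2JJ''-J'^2)}{2J^2}.$$
The function $2JJ''-J'^2$ vanishes at $\rho_0$ and has derivative $2JJ'''\le0$. Its product with $J'$ is therefore non-positive, and $g'$ is non-increasing.

Put $V=\rho+(Z-g(\rho))/g'(\rho)$, with $Z$ independent of $Y$. By concavity, for all $x>0$,
$$\Pr(V\le x)=\Phi\big(g(\rho)+g'(\rho)(x-\rho)\big)\ge\Phi(g(x))\ge\Pr(R\le x).$$
So $R$ is stochastically larger than $V$. Since $-V$ is Gaussian, $Y-V$ is Gauss-convex by Lemma 6(b). Theorem 7 now gives
$$\Pr(Y\le R)\ge\Pr(Y-V\le0)\ge\Phi(G_{Y-V}(0)).$$

The function $D_V(x)=\frac12\big(g(\rho)+g'(\rho)(x-\rho)\big)^2$ has value $J(\rho)$ and derivative $-\theta$ at $x=\rho$. Hence the supremum defining $D_V(\rho)$ is attained at $-\theta$. In the identity
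$$-\Lambda_{Y-V}(\eta)=\big[\eta\rho-\Lambda_Y(\eta)\big]+\big[-\eta\rho-\Lambda_V(-\eta)\big]$$
both brackets are therefore maximal at $\eta=\theta$. Thus $D_{Y-V}(0)=D_Y(\rho)+J(\rho)$, with the supremum attained at $\theta$. ∎

## IV. Half-step inequalities for waiting times

Integrating $L_s'(x)=(x-s)/x$ gives
$$2L_s(x)=(x-s)^2m_s(x),\qquad m_s(x)=\int_0^1\frac{2u\,du}{(1-u)s+ux}.\tag{6}$$
The integral shows that $x\,m_s(x)$ is increasing in $x$ and equals 1 at $x=s$.

**Theorem 10.** *Let $Y\ge0$ be Gauss-convex with $0<E[Y]<\infty$. Given $Y$, let $W$ be Poisson distributed with mean $Y$. Then for every integer $k\ge0$*
$$\Phi\big(G_W(k+\tfrac12)\big)\le\Pr(W\le k).\tag{7}$$
*For no $k$ can $\frac12$ be replaced by a larger constant.*

*Proof.* Put $s=k+\frac12$, $R=\Gamma_{k+1}$ and $J=L_s$. The function $J$ is admissible, and by (6) its signed root satisfies $g'=J'/g=1/(x\,m_s(x)^{1/2})$. The density of $R$ is proportional to $x^{-1/2}e^{-J(x)}$. Hence the ratio (5) is proportional to $(x\,m_s(x))^{1/2}$, which is increasing. So $R$ dominates $J$.

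The function $D_Y+J$ is convex and lower semicontinuous on $(0,\infty)$. It is finite at $E[Y]$ and tends to infinity at both ends, so it has a minimum point $\rho$. Then $\theta=-J'(\rho)=s/\rho-1$ is a subgradient of $D_Y$ at $\rho$. The function $\Lambda_Y$ is convex, and it is lower semicontinuous by Fatou's lemma. Fenchel duality therefore shows that the supremum defining $D_Y(\rho)$ is attained at $\theta$.

Since $\Lambda_W(\eta)=\Lambda_Y(e^\eta-1)$, we have
$$s\eta-\Lambda_W(\eta)=\big[s\eta-\rho(e^\eta-1)\big]+\big[\rho(e^\eta-1)-\Lambda_Y(e^\eta-1)\big].$$
Both brackets are maximal at $\eta=\ln(s/\rho)$, which has the sign of $\theta$. Their maxima are $J(\rho)$ and $D_Y(\rho)$. Hence the bound in Lemma 9 equals $\Phi(G_W(s))$. Finally, $R$ is distributed as arrival number $k+1$ in a Poisson process of rate 1, so $\Pr(W\le k)=\Pr(Y\le R)$. This proves (7).

For optimality let $W$ be Poisson with mean $\lambda$, so that $D_W(y)=L_y(\lambda)$ for $y>0$. Recall that
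$$\Phi\big(-(2L)^{1/2}\big)\sim\frac{e^{-L}}{(4\pi L)^{1/2}}\qquad(L\to\infty).\tag{8}$$
As $\lambda\to\infty$, it follows that $\Phi(G_W(y))$ has exact order $\lambda^{y-1/2}e^{-\lambda}$, whereas $\Pr(W\le k)$ has order $\lambda^ke^{-\lambda}$. So $\Phi(G_W(y))\le\Pr(W\le k)$ can hold for all $\lambda$ only if $y\le k+\frac12$. ∎

Taking $Y$ to be Gamma distributed gives (7) for negative binomial distributions of every shape $\ell>0$. This strictly improves (2). By Lemma 6, $Y$ may also be built by sums and maxima from independent waiting times with decreasing failure rates. For binomial distributions we obtain the following sharpening of [3].

**Corollary 11.** *Let $M$ be binomial with parameters $n$ and $p\in(0,1)$. For real $0<y<m$ put*
$$G_{m,p}(y)=\operatorname{sgn}(y-mp)\Big(2y\ln\frac y{mp}+2(m-y)\ln\frac{m-y}{m(1-p)}\Big)^{1/2}.$$
*Then for $k=0,\dots,n-1$*
$$\Phi\big(G_{n+1/2,\,p}(k+\tfrac12)\big)\le\Pr(M\le k)\le\Phi\big(G_{n+1/2,\,p}(k+1)\big).$$

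*Proof.* Let $W$ be the number of successes before failure number $\ell=n-k$. Then $\Pr(M\le k)=\Pr(W\le k)$. From $\Lambda_W(\eta)=\ell\ln\frac{1-p}{1-pe^\eta}$ we get $G_W(y)=G_{y+\ell,p}(y)$, so (7) is the lower bound. The upper bound is the lower bound applied to $n-M$ at $n-k-1$. ∎

**Corollary 12.** *Let $W$ have finite positive mean and generating function $\exp\big(\sum_{j\ge1}w_j(z^j-1)\big)$, where $w_j=\int q^j\,\sigma(dq)$ for a measure $\sigma$ on $(0,1)$. Then $W$ satisfies (7). In particular, the Abel and Takács distributions of [14] satisfy (7).*

The proof is in the Appendix.

## V. Inequalities for odds ratios

For tables, the role of $\Gamma_{k+1}$ is taken by a geometric mean of two Gamma variables.

**Lemma 13.** *Let $a,d\ge\frac12$. For $\rho>0$ define $t>-\min(a,d)$ by $\rho=2\sqrt{(a+t)(d+t)}$, and put*
$$J(\rho)=L_a(a+t)+L_d(d+t).$$
*Then $J$ is admissible, $J'(\rho)=2t/\rho$, and $R=2\sqrt{\Gamma_{a+1/2}\Gamma_{d+1/2}}$ dominates $J$.*

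The proof is in the Appendix. We use the lemma to treat real counts and an arbitrary odds ratio $\omega>0$.

For positive $a,b,c,d$ there is a unique $t$ such that
$$\alpha=a+t,\qquad\beta=b-t,\qquad\gamma=c-t,\qquad\delta=d+t$$
are positive and satisfy $\alpha\delta=\omega\beta\gamma$. This is because $\alpha\delta/(\beta\gamma)$ increases from 0 to $\infty$ with $t$. Put
$$G_\omega(a,b,c,d)=-\operatorname{sgn}(t)\,\Big(2\big[L_a(\alpha)+L_b(\beta)+L_c(\gamma)+L_d(\delta)\big]\Big)^{1/2}.$$
For $\omega=1$ the numbers $\alpha,\beta,\gamma,\delta$ are the expected counts, so $G_1=G$.

**Theorem 14.** *For real $a,d\ge\frac12$ and $b,c,\omega>0$,*
$$\Pr\big(\omega\,\Gamma_b\Gamma_c\le\Gamma_{a+1/2}\Gamma_{d+1/2}\big)\ge\Phi\big(G_\omega(a,b,c,d)\big).$$

*Proof.* Take $J$ and $R$ from Lemma 13. Put $\rho=2\sqrt{\alpha\delta}=2\sqrt{\omega\beta\gamma}$ and
$$Y=\frac\rho2\Big(\frac{\Gamma_b}\beta+\frac{\Gamma_c}\gamma\Big).$$
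The inequality between arithmetic and geometric means gives $Y\ge2\sqrt{\omega\Gamma_b\Gamma_c}$. So the probability in the theorem is at least $\Pr(Y\le R)$.

By Corollary 8 and Lemma 6(b), $Y$ is Gauss-convex. Moreover
$$\Lambda_Y(\theta)=-b\ln\Big(1-\frac{\theta\rho}{2\beta}\Big)-c\ln\Big(1-\frac{\theta\rho}{2\gamma}\Big).$$
At $\theta=-J'(\rho)=-2t/\rho$ the arguments of the logarithms are $b/\beta$ and $c/\gamma$, and $\Lambda_Y'(\theta)=\rho$. Hence the supremum defining $D_Y(\rho)$ is attained at this $\theta$, and
$$D_Y(\rho)=-2t+b\ln\frac b\beta+c\ln\frac c\gamma=L_b(\beta)+L_c(\gamma).$$
Lemma 9 completes the proof. ∎

*Proof of Theorem 2.* The two strict inequalities were shown in Section II. Interchanging the columns turns the first inequality into the last, so only the last needs a proof. It is trivial if $b=0$ or $c=0$, since then $\Pr(X\le a)=1$.

For $b,c\ge1$ we use Altham's identity [13], in the form
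$$\Pr(X\le a)=\Pr\big(\Gamma_b\Gamma_c\le\Gamma_{a+1}\Gamma_{d+1}\big).\tag{9}$$
We recall its proof. Give independent uniform labels to the $a+b$ items of the first row and the $c+d$ items of the second row. Let the first column consist of the $a+c$ items with the smallest labels. Then $X\le a$ exactly when the $c$-th smallest label of the second row is below the $(a+1)$-th smallest label of the first row. These two order statistics are independent and are distributed as $\Gamma_c/(\Gamma_c+\Gamma_{d+1})$ and $\Gamma_{a+1}/(\Gamma_{a+1}+\Gamma_b)$. This gives (9).

Now apply Theorem 14 with $\omega=1$ to the table $(a+\frac12,b,c,d+\frac12)$. ∎

## VI. A numerical illustration

Take $N=40$ and $r=n=15$, the parameters of the quantile plot in [1], and consider $\Pr(X\le2)$. Rounded values are given below. None of the proofs depends on numerical computation.

| | Lower bound (1) | Lower bound (3) | Exact | Upper bound (3) | Upper bound (1) |
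|---|---|---|---|---|---|
| Gaussian quantile | $-2.555$ | $-2.310$ | $-2.162$ | $-1.950$ | $-1.815$ |
| Probability | $0.0053$ | $0.0104$ | $0.0153$ | $0.0256$ | $0.0347$ |

## VII. Discussion

The bounds (3) are as easy to compute as the $G^2$-statistic itself, and they hold for all sample sizes and in both tails. Theorem 3 shows that any further improvement of this form must use corrections that depend on the table. Tables with more than one degree of freedom are not treated here.

It was suggested in [1] that each natural exponential family with a polynomial variance function of degree at most 3 might satisfy a sharp inequality. There are twelve types of such families [14]. Theorem 7 covers the Gaussian, Gamma, inverse Gaussian and Ressel families. Half-step inequalities hold for the Poisson, binomial, negative binomial, Abel and Takács families. Our results do not cover the hyperbolic cosine family or the two arcsine families.

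## References

[1] P. Harremoës, "Mutual information of contingency tables and related inequalities," arXiv:1402.0092, 2014.

[2] P. Harremoës and G. Tusnády, "Information divergence is more $\chi^2$-distributed than the $\chi^2$-statistics," arXiv:1202.1125, 2012.

[3] A. M. Zubkov and A. A. Serov, "A complete proof of universal inequalities for the distribution function of the binomial law," *Theory Probab. Appl.*, vol. 57, pp. 539–544, 2013.

[4] D. Alfers and H. Dinges, "A normal approximation for Beta and Gamma tail probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 65, pp. 399–420, 1984.

[5] P. Harremoës, "Bounds on tail probabilities for negative binomial distributions," *Kybernetika*, vol. 52, pp. 943–966, 2016. See also arXiv:1601.05179.

[6] D. B. Peizer and J. W. Pratt, "A normal approximation for binomial, F, beta, and other common, related tail probabilities, I," *J. Amer. Statist. Assoc.*, vol. 63, pp. 1416–1456, 1968.

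[7] L. Györfi, P. Harremoës and G. Tusnády, "Some refinements of large deviation tail probabilities," arXiv:1205.1005, 2012.

[8] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, vol. 53, pp. 281–301, 1983.

[9] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces 9*, Birkhäuser, 1994.

[10] G. Paouris and P. Valettas, "A Gaussian small deviation inequality for convex functions," arXiv:1611.01723, 2016.

[11] P. Valettas, "On the tightness of Gaussian concentration for convex functions," arXiv:1706.09446, 2017.

[12] N. Gozlan, M. Madiman, C. Roberto and P.-M. Samson, "Deviation inequalities for convex functions motivated by the Talagrand conjecture," arXiv:1706.08688, 2017.

[13] P. M. E. Altham, "Exact Bayesian analysis of a $2\times2$ contingency table, and Fisher's 'exact' significance test," *J. Roy. Statist. Soc. B*, vol. 31, pp. 261–269, 1969.

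[14] G. Letac and M. Mora, "Natural real exponential families with cubic variance functions," *Ann. Statist.*, vol. 18, pp. 1–37, 1990.

[15] W. Młotkowski and K. A. Penson, "Probability distributions with binomial moments," *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, vol. 17, 2014.

[16] *NIST Digital Library of Mathematical Functions*, Chapter 10.

[17] J. Segura, "Bounds for ratios of modified Bessel functions and associated Turán-type inequalities," *J. Math. Anal. Appl.*, vol. 374, pp. 516–528, 2011.

## Appendix

### Proof of Theorem 3

Sufficiency follows from Theorem 2 and the monotonicity of $G$. Both $G$ and $\Pr(X\le a)$ are unchanged when $a$ and $d$, or $b$ and $c$, are interchanged. For necessity it is therefore enough to consider $s_1$ and $s_2$.

Fix $a\ge m_0$ and $\lambda>0$. Let $b=c=m$ and $d=\lfloor m^2/\lambda\rfloor$, and let $m\to\infty$. Then $X$ converges in distribution to a Poisson variable $W$ with mean $\lambda$.

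For the shifted table, $N\cdot I$ is the sum of $L_x(\hat x)$ over its four entries $x$. The upper left expected count tends to $\lambda$. In the other three cells $x\to\infty$ while $x-\hat x$ stays bounded, so their terms tend to 0. In the limit we get
$$\Phi(G_W(a+s_1))\le\Pr(W\le a)$$
for all $\lambda$. The last part of the proof of Theorem 10 gives $s_1\le\frac12$.

Next fix $b\ge m_0$, and let $a=d=m$ and $c=\lfloor m^2/\lambda\rfloor$. The same argument, applied to the upper right cell, gives
$$\Phi(-G_W(b+s_2))\le\Pr(W\ge b).$$
Let $\lambda\to0$. By (8) the left side has exact order $\lambda^{b+s_2}(\ln\frac1\lambda)^{-1/2}$, and the right side has order $\lambda^b$. Hence $s_2\ge0$. ∎

### Proof of Lemma 6

We begin with a criterion. Let $Y$ have distribution function $F$, and suppose that $Y\ge x_0$, where $x_0\ge-\infty$. Suppose also that $\Psi=\Phi^{-1}\circ F$ is finite and concave on $(x_0,\infty)$. Since $\Psi$ tends to infinity, it is strictly increasing, and its inverse $h$ is convex and increasing. If $\Psi(x_0+)>-\infty$, then $x_0$ is finite, and we extend $h$ to the left by the constant $x_0$. Now $h(Z)$ has distribution function $F$, so $Y$ is Gauss-convex.

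(a) Let $P$ be the standard Gaussian measure on $\mathbb R^m$. Ehrhard's inequality [8] states that for closed convex sets $A,B$ with measures in $(0,1)$, and for $0<u<1$,
$$\Phi^{-1}\big(P(uA+(1-u)B)\big)\ge u\,\Phi^{-1}(P(A))+(1-u)\,\Phi^{-1}(P(B)).$$
We may assume that the Gaussian vector is standard and that the convex function $f$ is not constant. For $x>\inf f$ the sets $A_x=\{f\le x\}$ are closed and convex, with $0<P(A_x)<1$. They satisfy $uA_x+(1-u)A_y\subseteq A_{ux+(1-u)y}$. So the criterion applies with $x_0=\inf f$.

(b) If $f$ is convex and coordinatewise non-decreasing and the $h_i$ are convex, then $f(h_1(z_1),\dots,h_m(z_m))$ is convex. Apply (a).

(c) Suppose that $h_m(Z)$ converges in distribution to a law with quantile function $Q$. The functions $h_m\circ\Phi^{-1}$ are quantile functions, so $h_m\to Q\circ\Phi$ outside a countable set. Convex functions that have finite limits on a dense set converge everywhere to a convex function $h$. This $h$ is non-decreasing, and $h(Z)$ has the limit law.

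(d) The function $H(z)=-\ln(1-\Phi(z))$ is convex and increasing, so $H^{-1}$ is concave and increasing. The function $-\ln(1-F)$ is concave, non-negative and tends to infinity, so it is positive on $(0,\infty)$. Therefore $\Psi=H^{-1}(-\ln(1-F))$ is finite and concave there, and the criterion applies.

(e) Let $T$ be the tail function of the Lévy measure. After subtracting a constant from $Y$ we have
$$E[e^{-sY}]=\exp\Big(-s\int_0^\infty e^{-sx}T(x)\,dx\Big),\qquad s>0.\tag{10}$$
For $\varepsilon>0$ and integers $m\ge T(\varepsilon)$, the function $T(x+\varepsilon)/m$ is a log-convex survival function on $[0,\infty)$. A sum of $m$ independent non-negative variables with this survival function is Gauss-convex by (d) and (b). Its Laplace transform is
$$\Big(1-\frac sm\int_0^\infty e^{-sx}T(x+\varepsilon)\,dx\Big)^m.$$
Let $m\to\infty$ and then $\varepsilon\to0$, and use (c) twice. ∎

### Proof of Corollary 12

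Put $T(x)=\int(1-q)^{-1}e^{-x(1-q)/q}\,\sigma(dq)$. For $s=1-z\in(0,1]$ we have
$$\sum_{j\ge1}w_j(1-z^j)=\int\frac{qs}{(1-q)(1-q+qs)}\,\sigma(dq)=s\int_0^\infty e^{-sx}T(x)\,dx .$$
The left side is finite, so $T$ is finite on $(0,\infty)$ and integrable at 0. As a mixture of decreasing exponentials, $T$ is log-convex and decreases to 0. Thus (10) defines a Gauss-convex variable $Y$ with $E[z^W]=E[e^{-(1-z)Y}]$, and Theorem 10 applies.

By Lagrange inversion, the weights of the Takács and Abel distributions are proportional to
$$\frac{\kappa^j}j\binom{mj}j\qquad\text{and}\qquad\frac{\kappa^j}j\cdot\frac{j^j}{j!}$$
respectively. In the first case $m>1$ and $0<\kappa<(m-1)^{m-1}/m^m$. In the second case $0<\kappa<1/e$.

By [15], for real $m>1$ the numbers $\binom{mj}j$, $j\ge0$, are the moments of a probability measure on $[0,m^m/(m-1)^{m-1}]$. Dividing by $m^j$ and letting $m\to\infty$ shows that the numbers $j^j/j!$ are the moments of a probability measure on $[0,e]$. Since $1/j=\int_0^1u^j\,du/u$, both sequences of weights have the required form. ∎

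### Proof of Lemma 13

We need two auxiliary lemmas.

**Lemma 15.** *(a) For $0<x\le s$ we have $-x\,m_s'(x)\le\frac23m_s(x)$.*

*(b) For $s\ge\frac12$ the number $C_s=\sqrt{2\pi}\,(s/e)^s/\Gamma(s+\frac12)$ satisfies $\ln C_s\ge1/(32s)$.*

*Proof.* (a) Write $x=s(1-v)$ with $0\le v<1$. Expanding (6) gives
$$m_s(x)=\frac2s\sum_{j\ge0}\frac{v^j}{j+2},\qquad-x\,m_s'(x)=\frac2s\sum_{j\ge0}\frac{v^j}{j+2}\cdot\frac2{j+3},$$
and the claim follows term by term.

(b) We have
$$\ln\frac{C_s}{C_{s+1}}=\ln\big(s+\tfrac12\big)-\int_s^{s+1}\ln x\,dx=-\int_0^{1/2}\ln\Big(1-\frac{u^2}{(s+\frac12)^2}\Big)du\ge\frac1{24(s+\frac12)^2}.$$
For $s\ge\frac12$ the last expression is at least $\frac1{32}\big(\frac1s-\frac1{s+1}\big)$. Sum over $s,s+1,\dots$, and use that $C_s\to1$ by Stirling's formula. ∎

The second lemma concerns the modified Bessel function $K_\nu(\rho)=\frac12\int_{\mathbb R}e^{\nu u-\rho\cosh u}\,du$. Its proof is a comparison argument for a Riccati equation, a standard method for such bounds (see for example [17]).

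**Lemma 16.** *For $\nu\ge0$, $\rho>0$ and $S=(\rho^2+\nu^2)^{1/2}$,*
$$-\frac{\rho K_\nu'(\rho)}{K_\nu(\rho)}<S+\frac23-\frac\nu{3S}.$$

*Proof.* Call the left side $y$ and the right side $\bar y$. Bessel's equation $\rho(\rho K_\nu')'=S^2K_\nu$ gives $\rho y'=y^2-S^2$.

Put $p=\nu/S\in[0,1)$. Then $\bar y=S+(2-p)/3$ and $\rho\bar y'=(1-p^2)(S+p/3)$. Hence
$$\bar y^2-S^2-\rho\bar y'=S\Big(\big(p-\tfrac13\big)^2+\tfrac29\Big)+\frac{(2p-1)^2+3(1-p)^2(1+p)}9>0 .$$
It follows that $\rho(y-\bar y)'>(y+\bar y)(y-\bar y)$, so $y-\bar y$ has positive derivative at each of its zeros. If $y-\bar y$ were non-negative at some point, it would remain non-negative for all larger $\rho$.

The expansions of $K_\nu$ and $K_\nu'$ for large argument [16, 10.40.2 and 10.40.4] give $y=\rho+\frac12+o(1)$. So $y-\bar y\to-\frac16$ as $\rho\to\infty$. Therefore $y<\bar y$ everywhere. ∎

We now prove Lemma 13. By symmetry assume $a\le d$, and put
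$$\nu=d-a,\qquad\alpha=a+t,\qquad\delta=d+t,\qquad S=\alpha+\delta=(\rho^2+\nu^2)^{1/2}.$$
Primes denote derivatives with respect to $\rho$.

*Admissibility.* From $\rho^2=4\alpha\delta$ we get $\rho t'=2\alpha\delta/S$. Also $dJ/dt=t/\alpha+t/\delta=tS/(\alpha\delta)$. Therefore
$$J'=\frac{2t}\rho=\frac{S-\nu-2a}\rho,\qquad J''=\frac{2a}{\rho^2}+\frac\nu{S(S+\nu)} .$$
So $J''$ is positive and decreasing. The function $J$ vanishes at $\rho_0=2\sqrt{ad}$, where $t=0$, and it tends to infinity as $t\to-a$ and as $t\to\infty$. Thus $J$ is admissible.

Put $M=m_a(\alpha)+m_d(\delta)$. By (6) the signed root is $g=t\sqrt M$, so
$$g'=\frac2{\rho\sqrt M}.\tag{11}$$

*The density of $R$.* Substitute $\Gamma_{a+1/2}=\frac\rho2e^{-u}$ and $\Gamma_{d+1/2}=\frac\rho2e^u$. The Jacobian is $\rho/2$, so $R$ has density
$$f(\rho)=\frac{(\rho/2)^{a+d}}{\Gamma(a+\frac12)\Gamma(d+\frac12)}\int_{\mathbb R}e^{\nu u-\rho\cosh u}\,du.\tag{12}$$
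We show that the ratio $\psi$ in (5) is increasing on $(0,\rho_0]$ and is at least 1 on $[\rho_0,\infty)$.

*The range $\rho\le\rho_0$.* Here $\alpha\le a$ and $\delta\le d$. Lemma 15(a) and $\alpha\le\delta$ give
$$\frac{dM}{dt}\ge-\frac23\Big(\frac{m_a(\alpha)}\alpha+\frac{m_d(\delta)}\delta\Big)\ge-\frac{2M}{3\alpha}.$$
Consequently
$$\frac\rho2(\ln M)'\ge-\frac{2\delta}{3S}=-\frac13-\frac\nu{3S}.$$
By (11) and (12), $\psi$ is a constant multiple of $\rho^{a+d+1}K_\nu(\rho)\,e^J\sqrt M$. Since $a+d+\rho J'=S$, Lemma 16 yields
$$\rho(\ln\psi)'=S+1+\frac{\rho K_\nu'}{K_\nu}+\frac\rho2(\ln M)'\ge S+\frac23-\frac\nu{3S}+\frac{\rho K_\nu'}{K_\nu}>0 .$$

*The range $\rho\ge\rho_0$.* Here $\alpha\ge a$ and $\delta\ge d$, so (6) gives $M\ge1/\alpha+1/\delta=4S/\rho^2$. By (11) we have $g'\le S^{-1/2}$.

In (12) replace $u$ by $u+\frac12\ln(\delta/\alpha)$. This turns $\rho\cosh u$ into $S\cosh u+\nu\sinh u$, and it turns the factor $(\rho/2)^{a+d}$ into $\alpha^a\delta^d$. We also have
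$$\frac{\alpha^ae^{-\alpha}}{\Gamma(a+\frac12)}=\frac{C_a}{\sqrt{2\pi}}\,e^{-L_a(\alpha)},$$
and likewise for $d$ and $\delta$. Hence
$$f(\rho)=\frac{C_aC_d}{2\pi}\,e^{-J}\int_{\mathbb R}e^{-S(\cosh u-1)-\nu(\sinh u-u)}\,du .$$

The function $\sinh u-u$ is odd, so averaging over $u$ and $-u$ shows that the integral is at least $\int_{\mathbb R}e^{-S(\cosh u-1)}du$. The substitution $v=2\sinh(u/2)$ and Jensen's inequality give
$$\int_{\mathbb R}e^{-S(\cosh u-1)}du=\Big(\frac{2\pi}S\Big)^{1/2}E\Big[\Big(1+\frac{Z^2}{4S}\Big)^{-1/2}\Big]\ge\Big(\frac{2\pi}S\Big)^{1/2}\Big(1+\frac1{4S}\Big)^{-1/2}.$$
Together with $g'\le S^{-1/2}$ this gives $\psi\ge C_aC_d\,e^{-1/(8S)}$. By Lemma 15(b) and $S\ge a+d$,
$$\ln(C_aC_d)\ge\frac1{32}\Big(\frac1a+\frac1d\Big)\ge\frac1{8(a+d)}\ge\frac1{8S}.$$
So $\psi\ge1$ in this range.

Combining the two ranges, $\psi\le1$ to the left of some point and $\psi\ge1$ to the right of it. Hence $R$ dominates $J$. ∎
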